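\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sp}{\mathbb S^2}
\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathcal J}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\Ce}{C_{\tt ext}}
\newcommand{\dd}{\mathrm d}
\newcommand{\bm}{\mathbf m}
\newcommand{\bu}{\mathbf u}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title[Infinite Chains of Nanomagnetic Particles]
{Dynamic Programming for Infinite Chains of Nanomagnetic Particles with Long-Range Interactions}
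\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the optimal control, over a finite time horizon, of a finite or infinite chain of ferromagnetic particles at positive temperature. Each particle has its own independent noise and its own control field, whose cost is quadratic. The interactions are assumed to involve boundedly many particles and to have a translation invariant majorant with finite first moment. This covers pair interactions of order $|i-j|^{-s}$ with $s>2$, such as the dipolar one. Without convexity or smallness conditions, we prove that exactly one admissible state-control pair cannot be improved by changing finitely many spins. It is adapted to the noise, has feedback form, and strictly overtakes every other admissible pair. The main tool is a bound for the Hessian of the value function which does not depend on the number of particles. The exponent $2$ is sharp: for $1<s\le2$, and also on the planar lattice with exponentially decaying exchange, we construct problems which have two solutions on a suitable stochastic basis.
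\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider ferromagnetic particles in a heat bath, placed at the sites of a finite or infinite interval $\Lambda\subseteq\Z$. Such a chain is a basic model of a magnetic wire. The magnetization $m_i\in\Sp$ of the $i$-th particle is steered by an exterior field $u_i\in\R^3$, and it feels the effective field
\[
H_{{\tt eff},i}=-\sum_{j\in\Lambda}Q_{ij}m_j+\Ce\,u_i .
\]
The matrices $Q_{ij}\in\R^{3\times3}$ collect three contributions:
\begin{itemize}
\item the anisotropy of the material, which enters the blocks $Q_{ii}$;
\item the exchange force, which couples different particles;
\item the stray field, either in a local approximation or as the dipolar interaction, for which $|Q_{ij}|$ is of order $|i-j|^{-3}$.
\end{itemize}
With independent $\R^3$-valued Wiener processes $\mathbf W=(W_i)_{i\in\Lambda}$, the state $\bm=(m_i)_{i\in\Lambda}$ obeys the stochastic Landau--Lifshitz--Gilbert system
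\begin{equation}\label{eq:sde}
\begin{aligned}
\dd m_i&=\bigl(m_i\times H_{{\tt eff},i}-\alpha\,m_i\times[m_i\times H_{{\tt eff},i}]\bigr)\dd t+\nu\,m_i\times\circ\,\dd W_i,\\
m_i(0)&=\bar m_i\in\Sp .
\end{aligned}
\end{equation}
To a finite set $I\subset\Lambda$ we attach the cost
\[
\J_I(\bm,\bu)=\E\Bigl[\int_0^T\sum_{i\in I}\Bigl(\ell_i(t,m_i)+\frac\lambda2|u_i|^2\Bigr)\dd t+\sum_{X\subset I}h_X\bigl(\bm(T)\bigr)\Bigr].
\]
Here $\ell_i\in C([0,T];C^2(\Sp))$, and $h_X\in C^2((\Sp)^X)$ depends on the spins in the finite nonempty set $X$. The standard example is the tracking cost $\ell_i=\delta|m_i-\widetilde m_i(t)|^2$. The total cost of an infinite chain is in general infinite. We therefore define optimality through finite perturbations, as one does for ground states.

\begin{prob}\label{prob}
Let $\alpha\ge0$ and $\nu,\lambda,T,\Ce>0$, and fix a stochastic basis which satisfies the usual conditions and carries $\mathbf W$. Call $(\bm,\bu)$ admissible if the $u_i$ are progressively measurable with $\sup_i\E\int_0^T|u_i|^2\dd t<\infty$, and the $m_i$ are continuous adapted $\Sp$-valued processes which solve \eqref{eq:sde}. Find an admissible pair $(\bm^*,\bu^*)$ such that
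\[
\liminf_{I\uparrow\Lambda}\,\bigl[\J_I(\bm,\bu)-\J_I(\bm^*,\bu^*)\bigr]\ge0
\]
for every admissible pair with $m_i=m_i^*$ for all but finitely many $i$.
\end{prob}

Limits $I\uparrow\Lambda$ are taken along an arbitrary fixed increasing sequence of finite intervals with union $\Lambda$. For finite $\Lambda$, Problem~\ref{prob} asks for a minimizer of $\J_\Lambda$. Write $d(X)=\max X-\min X+1$.

\begin{ass}\label{ass}
There are an integer $K\ge3$ and a translation invariant function $\varphi\ge0$ on the finite nonempty subsets of $\Z$, with $\varphi(X)=0$ for $|X|>K$, such that
\[
|Q_{ij}|\le\varphi(\{i,j\}),\quad \|\ell_i(t,\cdot)\|_{C^2}\le\varphi(\{i\}),\quad \|h_X\|_{C^2}\le\varphi(X),\quad \sum_{X\ni0}d(X)\,\varphi(X)<\infty .
\]
\end{ass}

The data themselves need not be translation invariant, symmetric or small. Every finite ensemble satisfies Assumption~\ref{ass}. So do pair interactions of order $|i-j|^{-s}$ with $s>2$, together with uniformly bounded one-site data. This includes dipolar wires of any finite cross-section, numbered layer by layer.

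For finitely many particles and the tracking cost, Dunst and Prohl \cite{DP} constructed a weak optimal solution. Jensen, Majee, Prohl and Schellnegger \cite{JMPS} used the Hopf--Cole transformation to prove that there is a unique strong one, given by a Lipschitz feedback. Their Lipschitz constant comes from the compactness of $(\Sp)^N$, and its dependence on the number $N$ of particles is not controlled. The works \cite{DMPV,BGM} obtain optimal controls by compactness for a continuum of spins in a bounded domain; the total cost is then finite, and the problem is different from ours. For control problems and games on large sparse networks, estimates which are uniform in $N$ are known in linear-quadratic settings \cite{CR1}, for short horizons \cite{Re}, and under conditions which limit the strength of the interaction \cite{CR2,NT}. In \cite{SSGK}, spatial decay of the sensitivity of the value function is a hypothesis, which is verified for linear-quadratic problems.

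In this work we extend the theorem of \cite{JMPS} to infinite chains, for all values of the parameters in Problem~\ref{prob}, and we find the power law at which the extension breaks down. Under Assumption~\ref{ass}, the Hessian of the value function is bounded independently of $N$, and the optimal feedbacks of finite chains converge to a limit $\bar\bu$ (Theorem~\ref{thm:uniform}). This limit generates a pair $(\bm^*,\bu^*)$ which is adapted to $\mathbf W$ and satisfies
\[
\lim_{I\uparrow\Lambda}\bigl[\J_I(\bm,\bu)-\J_I(\bm^*,\bu^*)\bigr]\ \ge\ c\,\sum_{i\in\Lambda}\E\int_0^T|u_i-u_i^*|^2\dd t
\]
for \emph{every} admissible pair, with $c>0$ independent of $\Lambda$ (Theorem~\ref{thm:verif}). This is a strict spatial version of overtaking optimality \cite{CHL}. The pair is also the only solution of Problem~\ref{prob} (Theorem~\ref{thm:unique}). In contrast, uniqueness can fail for exchange forces of order $|i-j|^{-s}$ with $1<s\le2$, and on $\Z^2$ for exponentially decaying ones (Theorem~\ref{thm:counter}). These examples use a suitable horizon, one-site running cost and stochastic basis.

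We regard the optimal state as a Gibbs measure whose spins are whole paths. For interacting diffusions this viewpoint goes back to Deuschel \cite{De}; see also \cite{DR}. The first-moment condition is Ruelle's condition for the absence of phase transitions in chains with bounded interactions \cite{Ru}, and the role of the exponent $2$ in the Ising chain is known from \cite{Dy,FS}; for unbounded real spins see \cite{MN}. These results do not apply directly, because the interaction between paths contains stochastic integrals. Moreover, uniqueness of a Gibbs measure would not by itself give a strong solution of the closed-loop equation, or exclude other solutions of Problem~\ref{prob}. We borrow the comparison with a Markov chain of blocks from \cite{CO}, and carry it out with maximal correlations in place of uniform bounds.

\section{The stochastic Landau--Lifshitz--Gilbert equation on a chain}\label{sec:sllg}

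Assumption~\ref{ass} is in force up to the end of Section~\ref{sec:verif}. The constants $C,c>0$ depend only on $K$, $\varphi$ and $\alpha,\nu,\lambda,T,\Ce$. We write $\M_I=(\Sp)^I$ and $\|x\|_A^2=\sum_{i\in A}|x_i|^2$, with inner product $\langle\cdot,\cdot\rangle_A$.

Let $\sigma(y)v=y\times v$. For $y\in\Sp$ put $\mathcal P(y)=\mathrm{Id}-y\otimes y$ and $\Sigma(y)=\sigma(y)+\alpha\mathcal P(y)$. The drift in \eqref{eq:sde} is $\Sigma(m_i)H_{{\tt eff},i}$, and
\begin{equation}\label{eq:Sigma}
\Sigma\Sigma^\top=(1+\alpha^2)\mathcal P,\qquad \ker\Sigma(y)=\R y,\qquad \Sigma(Ry)=R\,\Sigma(y)R^\top\quad(R\in SO(3)).
\end{equation}

The noise acts by rotations. Let $O_i$ be the $SO(3)$-valued solution of $\dd O_i=-\nu\,\sigma(\circ\,\dd W_i)O_i$ with $O_i(0)=\mathrm{Id}$. By the product rule, the equation $\dd m_i=f_i\,\dd t+\nu\,m_i\times\circ\,\dd W_i$, $m_i(0)=\bar m_i$, is equivalent to
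\begin{equation}\label{eq:mild}
m_i(t)=O_i(t)\Bigl(\bar m_i+\int_0^tO_i^\top f_i\,\dd s\Bigr).
\end{equation}
Two such families with drifts $f$ and $f'$ therefore satisfy, almost surely,
\begin{equation}\label{eq:diff}
\|\bm(t)-\bm'(t)\|_A\le\int_0^t\|f-f'\|_A\,\dd s .
\end{equation}

We also differentiate along rotations. For finite $I$ and $a\in(\R^3)^I$, let $e^{\sigma(a)}=(e^{\sigma(a_i)})_{i\in I}\in SO(3)^I$. For a function $v$ on $\M_I$ put
\[
L_av(x)=\frac{\dd}{\dd\tau}\Big|_{\tau=0}v\bigl(e^{\tau\sigma(a)}x\bigr)=\sum_{i\in I}a_i\cdot\bigl(x_i\times\nabla_iv(x)\bigr),
\]
where $\nabla_i$ is the tangential gradient on the $i$-th sphere.

\section{Dynamic programming and HJB equation for finite sub-chains}\label{sec:hjb}

Let $I\subset\Lambda$ be finite, and discard all particles outside $I$. Put
\[
b_i(x)=\Sigma(x_i)\sum_{j\in I}Q_{ij}x_j,\qquad \ell=\sum_{i\in I}\ell_i,\qquad h=\sum_{X\subset I}h_X,\qquad \beta=\frac{\Ce^2(1+\alpha^2)}{\lambda\nu^2}.
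\]
The Hamilton--Jacobi--Bellman equation on $[0,T]\times\M_I$ is
\begin{equation}\label{eq:hjb}
-\partial_tV-\frac{\nu^2}2\Delta V+b\cdot\nabla V+\frac{\beta\nu^2}2\|\nabla V\|_I^2=\ell,\qquad V(T,\cdot)=h .
\end{equation}
It is equivalent to the linear equation $-\partial_tw-\frac{\nu^2}2\Delta w+b\cdot\nabla w+\beta\ell w=0$ for $w=e^{-\beta V}$.

\begin{thm}[{\cite[Theorems 3.1--3.3]{JMPS}}]\label{thm:finite}
The value function $V^I$ of the ensemble $I$ is the unique solution of \eqref{eq:hjb} in $C^{1,2}([0,T]\times\M_I)$. The unique optimal pair $(\bm^I,\bu^I)$ is generated by the feedback
\[
\bar u_i^I(t,x)=-\frac{\Ce}\lambda\,\Sigma(x_i)^\top\nabla_iV^I(t,x).
\]
\end{thm}

In \cite{JMPS} the running cost is the tracking cost, but its form matters only for the regularity of $w$. This regularity holds for our $\ell$ too: the Feynman--Kac formula can be differentiated twice along the smooth flow of the uncontrolled system, and the equation then gives the time derivative. The drift of the optimal state is
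\[
F_i^I(t,x)=-b_i(x)+\Ce\Sigma(x_i)\bar u_i^I(t,x)=-b_i(x)-\beta\nu^2\nabla_iV^I(t,x).
\]

Now let $(\bm,\bu)$ be admissible for the whole chain. The particles in $I$ feel the additional field $-g^I$, where $g_i^I(x)=\sum_{j\in\Lambda\setminus I}Q_{ij}x_j$. Since $\frac{\beta\nu^2}2\|\nabla V^I\|_I^2=\frac\lambda2\|\bar\bu^I\|_I^2$, It\^o's formula for $V^I(t,\bm(t))$ and \eqref{eq:hjb} give
\begin{equation}\label{eq:ito}
\J_I(\bm,\bu)=V^I(0,\bar\bm)+\E\int_0^T\Bigl[\frac\lambda2\|\bu-\bar\bu^I(t,\bm)\|_I^2+\frac\lambda{\Ce}\bigl\langle g^I(\bm),\bar\bu^I(t,\bm)\bigr\rangle_I\Bigr]\dd t .
\end{equation}

For $R\in SO(3)^I$, we call $R_j^\top Q_{jk}R_k$, $\ell\circ R$ and $h\circ R$ the \emph{rotated data}. By \eqref{eq:Sigma}, the function $V^I(t,Rx)$ solves \eqref{eq:hjb} with the rotated data.

\begin{lem}\label{lem:grad}
For all finite $I$ and $i\in I$, we have $|\nabla_iV^I|+|\bar u_i^I|+|F_i^I|\le C$.
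\end{lem}

\begin{proof}
Write $V=V^I$ and $G(t)=\max_j\|\nabla_jV(t,\cdot)\|_\infty$. Let $R$ rotate the $i$-th spin by an angle $\tau>0$ and fix the others. Let $V^R=V(t,R\,\cdot)$, and let $b^R$ be formed with the rotated data. Then $U=V^R-V$ solves
\[
-\partial_tU-\frac{\nu^2}2\Delta U+\Bigl(b^R+\frac{\beta\nu^2}2\nabla(V^R+V)\Bigr)\cdot\nabla U=\ell\circ R-\ell-(b^R-b)\cdot\nabla V
\]
with $U(T)=h\circ R-h$. Only terms which involve the site $i$ have changed, so
\[
|h\circ R-h|+|\ell\circ R-\ell|+\sum_j|b_j^R-b_j|\le C\tau .
\]
The maximum principle yields $|U(t,x)|\le C\tau(1+\int_t^TG\,\dd s)$. Divide by $\tau$ and let $\tau\to0$. As $i$ and the axis were arbitrary, $G(t)\le C(1+\int_t^TG\,\dd s)$, and Gronwall's lemma applies.
\end{proof}

\begin{rem}\label{rem:grad}
This proof works for any index set. It needs only a bound, uniform in $i$ and $t$, for $\sum_j(|Q_{ij}|+|Q_{ji}|)+\|\ell_i(t,\cdot)\|_{C^1}+\sum_{X\ni i}\|h_X\|_{C^1}$.
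\end{rem}

\section{Probabilistic representation and uniform estimates}\label{sec:prob}

\subsection{The optimal state as a Gibbs measure}
Fix a finite set $I$ and $(t,x)\in[0,T]\times\M_I$. Let $\mu$ be the law on $C([t,T];\M_I)$ of the free spins, $\dd m_i=\nu\,m_i\times\circ\,\dd W_i$ with $m_i(t)=x_i$. It is a product measure. Under $\mu$, the processes $M_i=m_i-x_i+\nu^2\int_t^\cdot m_i\,\dd s$ are orthogonal martingales with covariation $\nu^2\mathcal P(m_i)\dd s$. The Feynman--Kac formula and Girsanov's theorem give
\begin{equation}\label{eq:FK}
\begin{aligned}
V^I(t,x)&=-\frac1\beta\log\int e^{-H}\dd\mu,\\
H&=\frac1{\nu^2}\sum_{i\in I}\int_t^Tb_i(\bm)\cdot\dd M_i+\int_t^T\Bigl(\frac{\|b(\bm)\|_I^2}{2\nu^2}+\beta\ell(s,\bm)\Bigr)\dd s+\beta h(\bm(T)).
\end{aligned}
\end{equation}
Let $P$ be the probability measure proportional to $e^{-H}\mu$. We write $E$, $\Cov$ and $\sd$ for expectation, covariance and standard deviation under $P$. By It\^o's formula for $w$, the density process of $P$ is the stochastic exponential of $\nu^{-2}\sum_i\int F_i^I\cdot\dd M_i$. So $P$ is the law of the optimal state, and
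\begin{equation}\label{eq:mart}
M_i-\int_t^\cdot F_i^I\,\dd s\quad(i\in I)\quad\text{are orthogonal $P$-martingales with covariation }\nu^2\mathcal P(m_i)\dd s .
\end{equation}

Let $\G_A$ be the $\sigma$-field generated by the paths $m_i$, $i\in A\cap I$. Expand $b_i$ and $|b_i|^2$, and collect the terms which involve the same set of sites. Then $H=\sum_{X\subset I}\Phi_X$, where $\Phi_X$ has a $\G_X$-measurable version. The size of $\Phi_X$ is measured by
\[
\psi(X)=\varphi(X)+\sum_{(i,j,k):\,\{i,j,k\}=X}\varphi(\{i,j\})\,\varphi(\{i,k\}).
\]
This function is translation invariant and vanishes for $|X|>K$. Since $d(\{i,j,k\})\le d(\{i,j\})\,d(\{i,k\})$, the numbers
\[
\omega(n)=\sum_{\min X=0,\ d(X)\ge n}d(X)\,\psi(X)
\]
are bounded by $C$ and tend to zero. Say that $X$ \emph{crosses the cut} $k$ if $\min X\le k<\max X$. Counting translates, we get for all $i,k$ and $n\ge1$
\begin{equation}\label{eq:count}
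\sum_{X\text{ crosses }k,\ d(X)\ge n}\psi(X)\le\omega(n),\qquad \sum_{X\ni i,\ d(X)\ge n}\psi(X)\le\frac Cn .
\end{equation}

We vary the data in two ways. First, let $\X$ be a family of sets which is closed under taking supersets. To \emph{weaken} $\X$ means to multiply $Q_{ij}$ for $\{i,j\}\in\X$, and $h_X$ for $X\in\X$, by a factor $\theta\in[0,1]$. The resulting objects carry the superscript $\theta$. The new data satisfy Assumption~\ref{ass} with the same $\varphi$, so all estimates for $P$ hold for $P^\theta$ as well. Note that $\partial_\theta\Phi_X=0$ unless $X\in\X$.

Second, $V^I(t,Rx)$ is given by \eqref{eq:FK} with the same $\mu$ and the rotated data. We denote by $L_a\Phi_X$ and $L_{a'}L_a\Phi_X$ the derivatives $\partial_\tau$ and $\partial_{\tau'}\partial_\tau$ at zero of the term $\Phi_X$ formed with $R=e^{\tau\sigma(a)}e^{\tau'\sigma(a')}$.

The parameters $\theta$ and $R$ enter the stochastic integrals only through constant matrices. Hence \eqref{eq:mart}, Lemma~\ref{lem:grad} and It\^o's isometry give, in $L^2(P^\theta)$,
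\begin{equation}\label{eq:terms}
\begin{gathered}
\|\partial_\theta\Phi_X\|_2\le C\psi(X),\qquad \|L_a\Phi_X\|_2+\|\partial_\theta L_a\Phi_X\|_2\le C\psi(X)\|a\|_X,\\
\|L_{a'}L_a\Phi_X\|_2\le C\psi(X)\|a\|_X\|a'\|_X .
\end{gathered}
\end{equation}
The finitely many stochastic integrals have all exponential moments. So we may differentiate \eqref{eq:FK} under the integral sign, and obtain
\begin{align}
\beta L_{a'}L_aV^I&=E[L_{a'}L_aH]-\Cov(L_aH,L_{a'}H),\label{eq:hess}\\
\beta\,\partial_\theta L_aV^\theta&=E^\theta[\partial_\theta L_aH]-\Cov^\theta(L_aH,\partial_\theta H).\label{eq:mixed}
\end{align}
The following four lemmas serve to bound these covariances.

\subsection{Decay of correlations}

\begin{lem}\label{lem:cut}
Let $U\subset\Z$ be a union of at most $K$ intervals. Let $\pi$ be the product of the marginals of $P$ on $\G_U$ and $\G_{U^c}$, and let $\chi=\dd P/\dd\pi$. Then $\int(\chi^4+\chi^{-1})\dd\pi\le C$. Moreover, there is a constant $\varrho=1-c\in(0,1)$ such that
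\[
|\Cov(Y,Z)|\le\varrho\,\sd(Y)\sd(Z)\qquad\text{for all }Y\in L^2(\G_U),\ Z\in L^2(\G_{U^c}).
\]
\end{lem}

\begin{proof}
\emph{Step 1:} Weaken the sets which meet both $U$ and $U^c$. Then $\G_U$ and $\G_{U^c}$ are independent under $P^0$. Each weakened set crosses one of at most $2K$ cuts, so \eqref{eq:count} gives $\sum_i|b_i-b_i^0|+|h-h^0|\le C$. By \eqref{eq:mart} and Lemma~\ref{lem:grad} for $P^0$, the variable $H-H^0$ is the sum of a variable bounded by $C$ and the final value of a continuous $P^0$-martingale with quadratic variation at most $C$. Thus $E^0e^{q(H-H^0)}\le C_q$ for every real $q$, and $f=\dd P/\dd P^0$ satisfies $E^0f^q\le C_q$ for every real $q$.

Let $f_1=E^0[f|\G_U]$ and $f_2=E^0[f|\G_{U^c}]$. Then $\int\chi^q\dd\pi=E^0[f^q(f_1f_2)^{1-q}]$. For $q\in\{4,-1\}$, the Cauchy--Schwarz inequality, independence and Jensen's inequality bound this by $(E^0f^{2q})^{1/2}E^0f^{2-2q}\le C$.

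\emph{Step 2:} Let $Y$ and $Z$ have mean zero and variance one, and suppose $E[YZ]\ge\frac12$. H\"older's inequality under $\pi$ and interpolation give
\[
\tfrac12\le\|\chi\|_{L^3(\pi)}\|Y\|_{3/2}\|Z\|_{3/2}\le C\|Y\|_1^{1/3},
\]
so $\|Y\|_1\ge c$. By the inequalities of Jensen and Cauchy--Schwarz,
\[
\|Y\|_1^2\le\Bigl(\int|Y-Z|\,\dd\pi\Bigr)^2\le E(Y-Z)^2\int\chi^{-1}\dd\pi\le C\bigl(1-E[YZ]\bigr).
\]
Hence $E[YZ]\le1-c$. The same applies to $-Z$.
\end{proof}

The next lemma gains a power over the triangle inequality, uniformly in the diameter of $X$. This gain is the reason why a first moment suffices in Assumption~\ref{ass}.

\begin{lem}\label{lem:translates}
There is a constant $\eta\in(0,1)$ with the following property. Let $|X|\le K$, let $A$ be an interval of $n$ integers, and let $Y_k$, $k\in A$, be $\G_{X+k}$-measurable with $\sd(Y_k)\le1$. Then $\sd(\sum_{k\in A}Y_k)\le Cn^{1-\eta}$.
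\end{lem}

\begin{proof}
Fix $X$, and let $S(n)$ be the supremum of this standard deviation over all $A$ and $(Y_k)$. Then $S$ is nondecreasing and $S(1)\le1$. Put $q=2K^2+2$, and split an interval of $qn$ integers into $A+pn$, $0\le p<q$.

The sets $X+A$ and $X+A+pn$ meet only if $|pn-y|<n$ for some $y\in X-X$. This excludes at most $2K^2$ values of $p$, so the two sets are disjoint for some $1\le p<q$. Since $X+A$ is a union of at most $K$ intervals, Lemma~\ref{lem:cut} applies to the two corresponding partial sums. With the triangle inequality for the others,
\[
S(qn)\le\bigl(q-2+\sqrt{2+2\varrho}\,\bigr)S(n)=:q^{1-\eta}S(n).
\]
The claim follows by iteration.
\end{proof}

From now on, $\gamma=\eta/6$.

\begin{lem}\label{lem:mix}
For $k\in\Z$, $n\ge1$, $Y\in L^2(\G_{(-\infty,k]})$ and $Z\in L^2(\G_{[k+n,\infty)})$,
\[
|\Cov(Y,Z)|\le Cn^{-\gamma}\sd(Y)\sd(Z).
\]
\end{lem}

\begin{proof}
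Let $\chi_n$ be the density of the joint law of the paths in $(-\infty,k]$ and in $[k+n,\infty)$ with respect to the product of the two marginals. Norms of $\chi_n$ refer to this product. The function $\chi_n$ is a conditional expectation under $\pi$ of the density $\chi$ for $U=(-\infty,k]$, so $\|\chi_n\|_4\le C$. The correlation of $Y$ and $Z$ is therefore at most
\[
\|\chi_n-1\|_2\le\|\chi_n-1\|_1^{1/3}\|\chi_n-1\|_4^{2/3}\le C\|\chi_n-1\|_1^{1/3}.
\]
It suffices to show $\|\chi_n-1\|_1\le Cn^{-\eta/2}$. Put $r=\lceil n^{1-\eta/2}\rceil$; we may assume $n\ge4r$.

\emph{Step 1: removing long interactions.} Weaken the sets $X$ with $d(X)>r$ whose convex hull meets $[k,k+n]$. The translates of a given set $X$ whose hull meets this window are indexed by an interval of $n+d(X)$ integers. By Lemma~\ref{lem:translates} and \eqref{eq:terms},
\[
\sd^\theta(\partial_\theta H)\le C\sum_{\min X=0,\ d(X)>r}\psi(X)\bigl(n+d(X)\bigr)^{1-\eta}\le C\,\omega(1)\,\frac{n^{1-\eta}}r\le Cn^{-\eta/2}.
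\]
The logarithmic derivative of $\dd P^\theta/\dd\mu$ in $\theta$ is $E^\theta[\partial_\theta H]-\partial_\theta H$. So the total variation distance between $P$ and $P^0$ is at most $Cn^{-\eta/2}$. The same holds for their marginals, and therefore
\[
\|\chi_n-1\|_1\le\|\chi_n^0-1\|_1+Cn^{-\eta/2}.
\]

\emph{Step 2: a Markov chain of blocks.} At $\theta=0$, the set of sites of each remaining $Q_{ij}$ or $h_X$ has $d\le r$, or lies entirely on one side of $[k,k+n]$. Each term of $H^0$ is built from one datum, or from two which share a site. So $\Phi_X^0\ne0$ implies that $d(X)\le2r$, or $X\subset(-\infty,k+r]$, or $X\subset[k+n-r,\infty)$. Put $p=\lfloor n/(2r)\rfloor-1$ and
\[
B_0=(-\infty,k+2r],\qquad B_l=(k+2lr,\,k+2(l+1)r]\quad(0<l<p),\qquad B_p=(k+2pr,\infty).
\]
Every such $X$ lies in the union of two adjacent blocks. Since $\mu$ is a product measure, the paths in $B_0,\dots,B_p$ form a Markov chain under $P^0$.

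Let $T_l$ be the conditional expectation under $P^0$, as a map from the centred variables in $L^2(\G_{B_l})$ to those in $L^2(\G_{B_{l-1}})$. By Lemma~\ref{lem:cut}, its operator norm is at most $\varrho$ and its Hilbert--Schmidt norm is at most $C$. By the Markov property, $T_1\cdots T_p$ is the conditional expectation from $B_p$ to $B_0$. Its Hilbert--Schmidt norm is the $L^2$ distance from $1$ of the joint density of these two blocks, and $\chi_n^0$ is a conditional expectation of that density. Hence $\|\chi_n^0-1\|_1\le C\varrho^{p-1}\le Cn^{-\eta/2}$.
\end{proof}

The first part of the next lemma is a known consequence of such a mixing rate. The argument goes back to Ibragimov, Peligrad and Utev (see \cite{Br}), and we include it for completeness.

\begin{lem}\label{lem:var}
If $Y_1,\dots,Y_n$ are measurable with respect to the paths in pairwise disjoint intervals, then $\sd(\sum_lY_l)^2\le C\sum_l\sd(Y_l)^2$. Moreover, for $a\in(\R^3)^I$ and $n\ge1$,
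\begin{equation}\label{eq:var}
\sd\Bigl(\sum_{d(X)\ge n}L_a\Phi_X\Bigr)\le Cn^{-1/2}\|a\|_I .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1:} Number the intervals from left to right, and put $S^2=\sum_l\sd(Y_l)^2$. Let $\Gamma_n\le\sqrt n$ be the best constant in $\sd(\sum_lY_l)\le\Gamma_nS$ for at most $n$ variables. For large $n$, the middle third of $\{1,\dots,n\}$ contains at least $\sqrt n/4$ disjoint runs of $\lfloor\sqrt n\rfloor$ consecutive indices. One of them contributes at most $4n^{-1/2}S^2$ to $S^2$. The groups to its left and right have at most $2n/3$ members each, and their intervals are at distance at least $\sqrt n$. Lemma~\ref{lem:mix} gives
\[
\Gamma_n\le\bigl(1+Cn^{-\gamma/2}+2n^{-1/4}\bigr)\Gamma_{\lfloor2n/3\rfloor}.
\]
Under iteration $n$ decreases geometrically, so the product of these factors is bounded. Thus $\Gamma_n\le C$.

\emph{Step 2:} For an integer $D\ge1$, let $Y_k$ be the sum of the $L_a\Phi_X$ with $\min X=k$ and $D\le d(X)<2D$. By \eqref{eq:terms}, the Cauchy--Schwarz inequality and \eqref{eq:count},
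\[
\sum_k\|Y_k\|_2^2\le\frac CD\sum_{d(X)\ge D}\psi(X)\|a\|_X^2\le\frac C{D^2}\|a\|_I^2 .
\]
The variable $Y_k$ depends on the paths in $[k,k+2D)$. Apply Step 1 to each residue class of $k$ modulo $2D$ and add the results. This gives $\sd(\sum_kY_k)\le CD^{-1/2}\|a\|_I$. Now sum over $D=n,2n,4n,\dots$
\end{proof}

\subsection{Estimates which do not depend on the number of particles}

\begin{thm}\label{thm:uniform}
Let Assumption~\ref{ass} hold, and let $I\subset I'$ be finite subintervals of $\Lambda$. For all $t\in[0,T]$, all states $x,y$ and all $a,a'\in(\R^3)^I$,
\begin{equation}\label{eq:lip}
|L_{a'}L_aV^I(t,x)|\le C\|a\|_I\|a'\|_I,\qquad \|\bar\bu^I(t,x)-\bar\bu^I(t,y)\|_I\le C\|x-y\|_I .
\end{equation}
In particular, the Hessian of $V^I$ has operator norm at most $C$. If $A\subset I$ and $\dist(A,I'\setminus I)\ge n\ge1$, then
\begin{equation}\label{eq:loc}
\|\bar\bu^{I'}(t,x)-\bar\bu^I(t,x)\|_A\le Cn^{-\gamma}.
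\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1:} The first term in \eqref{eq:hess} is bounded by $C\sum_X\psi(X)\|a\|_X\|a'\|_X\le C\|a\|_I\|a'\|_I$. The second obeys the same bound, by \eqref{eq:var} with $n=1$. This proves the first estimate. It bounds the Hessian, because $\tau\mapsto e^{\tau\sigma(a)}x$ is a geodesic of speed $\|a\|_I$ if $a_i\perp x_i$ for all $i$.

Put $\mathbf p_i=x_i\times\nabla_iV^I$. Then
\begin{equation}\label{eq:p}
L_aV^I=\langle a,\mathbf p\rangle_I,\qquad \bar u_i^I=\frac{\Ce}\lambda\bigl(\mathbf p_i+\alpha\,x_i\times\mathbf p_i\bigr).
\end{equation}
Choose $a'$ with $e^{\sigma(a')}x=y$ and $|a_i'|\le2|x_i-y_i|$. Integrating the first estimate along $e^{\tau\sigma(a')}x$ gives $\|\mathbf p(t,x)-\mathbf p(t,y)\|_I\le C\|x-y\|_I$. Since $|\mathbf p_i|\le C$, the second estimate follows.

\emph{Step 2:} In the ensemble $I'$, weaken the family $\X$ of sets which meet both $I$ and $I'\setminus I$. Then $V^1=V^{I'}$ and $V^0=V^I+V^{I'\setminus I}$. By \eqref{eq:p}, it suffices to bound \eqref{eq:mixed} by $Cn^{-\gamma}$ when $a$ is supported in $A$ and $\|a\|_A=1$.

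Each set in $\X$ crosses one of two cuts. Thus $\sum_{X\in\X}\psi(X)\le C$ and $\sd^\theta(\partial_\theta H)\le C$. A set in $\X$ which meets $A$ has $d(X)\ge n$, so
\[
|E^\theta[\partial_\theta L_aH]|\le C\Bigl(\sum_{X\in\X}\psi(X)\Bigr)^{1/2}\Bigl(\sum_{d(X)\ge n}\psi(X)\|a\|_X^2\Bigr)^{1/2}\le Cn^{-1/2}.
\]
In the covariance, remove the terms with $d(X)\ge n/3$ from both arguments. The part removed from $L_aH$ has standard deviation at most $Cn^{-1/2}$, by \eqref{eq:var}. The translates of a given set which belong to $\X$ are indexed by a subset of two intervals of $d(X)$ integers. So by Lemma~\ref{lem:translates}, the part removed from $\partial_\theta H$ has standard deviation at most
\[
C\sum_{\min X=0,\ d(X)\ge n/3}\psi(X)\,d(X)^{1-\eta}\le Cn^{-\eta}.
\]
The rest of $L_aH$ depends on sites within distance $n/3$ of $A$. The rest of $\partial_\theta H$ is a sum of at most two variables, each depending on sites within distance $n/3$ of one component of $I'\setminus I$. All these variables have standard deviation at most $C$. Lemma~\ref{lem:mix}, with a gap of at least $n/3$, bounds the remaining covariances by $Cn^{-\gamma}$.
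\end{proof}

\section{The verification theorem for the whole chain}\label{sec:verif}

By \eqref{eq:loc}, the limit $\bar u_i=\bar u_i^\Lambda:=\lim_{I\uparrow\Lambda}\bar u_i^I$ exists for each $i$, uniformly on $[0,T]\times\M_\Lambda$. It does not depend on the exhausting sequence, it is bounded by $C$, and it is continuous for the product topology. Estimate \eqref{eq:loc} persists for $I'=\Lambda$. Put
\[
F_i=F_i^\Lambda=\Sigma(x_i)\Bigl(\Ce\,\bar u_i(t,x)-\sum_{j\in\Lambda}Q_{ij}x_j\Bigr).
\]

We use Theorem~\ref{thm:uniform} in the following form. Let each of $I,I'$ be $\Lambda$ or a finite subinterval of it. Let $A\subset I\cap I'$ be a finite interval, $k\ge1$, and $A^k=\{i\in\Z:\dist(i,A)\le k\}$. If $A^k\cap I=A^k\cap I'=:I_0$, then
\begin{equation}\label{eq:quasi}
\|\bar\bu^I(t,x)-\bar\bu^{I'}(t,y)\|_A+\|F^I(t,x)-F^{I'}(t,y)\|_A\le C\|x-y\|_{I_0}+Ck^{-\gamma}.
\end{equation}
Indeed, replacing $I$ and $I'$ by $I_0$ costs $Ck^{-\gamma}$. This follows from \eqref{eq:loc} and from
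\[
\sum_{i\in A}\Bigl(\sum_{j\notin A^k}|Q_{ij}|\Bigr)^2\le C\sum_{l>k}l^{-2}\le\frac Ck,
\]
a consequence of \eqref{eq:count}. On $I_0$ we use \eqref{eq:lip}, Lemma~\ref{lem:grad}, and the boundedness of $(Q_{ij})$ on $\ell^2$.

We combine \eqref{eq:quasi} with the usual iteration for infinite lattice dynamics; cf.\ \cite{LLL}. For two families of $\Sp$-valued paths put $y_q(t)=\|\bm(t)-\bm'(t)\|_{A^{qk}\cap\Lambda}$. If $y_q(t)\le\varepsilon+C\int_0^ty_{q+1}\dd s$ for $0\le q<p$ and all $t$, then
\begin{equation}\label{eq:iter}
\sup_{t\le T}y_0(t)\le\varepsilon e^{CT}+2\,\frac{(CT)^p}{p!}\,(|A|+2pk)^{1/2}.
\end{equation}

\begin{thm}\label{thm:verif}
Let Assumption~\ref{ass} hold, let $\Lambda\subseteq\Z$ be an interval, and let the parameters and the stochastic basis be as in Problem~\ref{prob}.
\begin{itemize}
\item[(i)] For every $\bar\bm\in\M_\Lambda$, system \eqref{eq:sde} with the feedback $\bu=\bar\bu(t,\bm)$ has a pathwise unique solution $\bm^*$. It is adapted to the completed filtration of $\mathbf W$. For finite intervals $I\subset\Lambda$ and $i\in I$, almost surely
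\[
\sup_{t\le T}|m_i^*(t)-m_i^I(t)|\le C\dist(i,\Lambda\setminus I)^{-\gamma/2}.
\]
\item[(ii)] Put $\bu^*=\bar\bu(t,\bm^*)$. For every admissible pair $(\bm,\bu)$ the following limit exists in $[0,\infty]$, and
\begin{equation}\label{eq:main}
\begin{aligned}
\lim_{I\uparrow\Lambda}\bigl[\J_I(\bm,\bu)-\J_I(\bm^*,\bu^*)\bigr]&=\frac\lambda2\,\E\int_0^T\|\bu-\bar\bu(t,\bm)\|_\Lambda^2\dd t\\
&\ge c\,\E\Bigl[\sup_{t\le T}\|\bm-\bm^*\|_\Lambda^2+\int_0^T\|\bu-\bu^*\|_\Lambda^2\dd t\Bigr].
\end{aligned}
\end{equation}
In particular, $(\bm^*,\bu^*)$ solves Problem~\ref{prob}.
\end{itemize}
The constants $C,c,\gamma>0$ do not depend on $\Lambda$, $I$ or $\bar\bm$.
\end{thm}

\begin{proof}
\emph{Step 1: existence.} Let $I\subset I'$ be finite subintervals of $\Lambda$, and let $i\in I$ with $\dist(i,\Lambda\setminus I)>n\ge1$. Take $A=\{i\}$ and $p=k=\lfloor\sqrt n\rfloor$. By \eqref{eq:diff} and \eqref{eq:quasi}, estimate \eqref{eq:iter} applies to $\bm^I$ and $\bm^{I'}$ with $\varepsilon=Ck^{-\gamma}$. Thus $\sup_t|m_i^I-m_i^{I'}|\le Cn^{-\gamma/2}$ almost surely.

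So $m_i^I$ converges uniformly to some $m_i^*$, at the stated rate. Each $\bm^I$ solves an equation with Lipschitz coefficients and is adapted to $\mathbf W$; hence so is $\bm^*$. By \eqref{eq:quasi}, $F_i^I(t,\bm^I)\to F_i(t,\bm^*)$ uniformly in $t$. Passing to the limit in \eqref{eq:mild} shows that $\bm^*$ solves the closed-loop system. The pair $(\bm^*,\bu^*)$ is admissible because $|u_i^*|\le C$.

\emph{Step 2: stability.} Let $(\bm,\bu)$ be admissible and $v=\bu-\bar\bu(t,\bm)$. The drift of $m_i$ is $F_i(t,\bm)+\Ce\Sigma(m_i)v_i$. So \eqref{eq:iter} applies to $\bm$ and $\bm^*$ for all $A$, $k$ and $p$, with $\varepsilon=C\int_0^T\|v\|_\Lambda\dd t+Ck^{-\gamma}$. Let $p\to\infty$, then $k\to\infty$, then $A\uparrow\Lambda$, and take the last two limits also in \eqref{eq:quasi}. We obtain
\begin{equation}\label{eq:stab}
\sup_{t\le T}\|\bm-\bm^*\|_\Lambda\le C\int_0^T\|v\|_\Lambda\dd t,\qquad \|\bu-\bu^*\|_\Lambda\le\|v\|_\Lambda+C\|\bm-\bm^*\|_\Lambda .
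\end{equation}
This proves the inequality in \eqref{eq:main}. For $v=0$ it gives pathwise uniqueness.

\emph{Step 3: the identity.} On $I$ put $e^I=\bar\bu-\bar\bu^I$ and $Z_i^I=\frac\lambda2|e_i^I|^2+\frac\lambda{\Ce}\,g_i^I\cdot\bar u_i^I$. Applying \eqref{eq:ito} to both pairs, we find that $\J_I(\bm,\bu)-\J_I(\bm^*,\bu^*)$ equals
\begin{equation}\label{eq:split}
\E\int_0^T\Bigl[\frac\lambda2\|v\|_I^2+\lambda\langle v,e^I(t,\bm)\rangle_I+\sum_{i\in I}\bigl(Z_i^I(t,\bm)-Z_i^I(t,\bm^*)\bigr)\Bigr]\dd t .
\end{equation}
Let $I(n)=\{i\in I:\dist(i,\Lambda\setminus I)\ge n\}$, so that $I(1)=I$. By \eqref{eq:loc} and \eqref{eq:count},
\begin{equation}\label{eq:bdry}
\|e^I\|_{I(n)}\le Cn^{-\gamma},\qquad \sum_{i\in I(n)}|Z_i^I|\le C\bigl(n^{-2\gamma}+\omega(n)\bigr).
\end{equation}
In particular, the integrand in \eqref{eq:split} is at least $\frac\lambda4\|v\|_I^2-C$. This settles the case $\E\int_0^T\|v\|_\Lambda^2\dd t=\infty$.

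Otherwise, by \eqref{eq:stab}, both $v$ and $\bm-\bm^*$ lie in $\ell^2(\Lambda)$ almost everywhere. We argue at such a time and sample point. By \eqref{eq:bdry}, $e^I$ is bounded in $\ell^2$ and tends to zero in each component, so $\langle v,e^I\rangle_I\to0$. The set $I\setminus I(n)$ has at most $2n$ points, and these leave every finite set as $I\uparrow\Lambda$. For each of them, \eqref{eq:quasi} and \eqref{eq:count} give
\[
|Z_i^I(t,\bm)-Z_i^I(t,\bm^*)|\le C\|\bm-\bm^*\|_{[i-k,i+k]\cap\Lambda}+Ck^{-\gamma}.
\]
So the upper limit of the modulus of the last sum in \eqref{eq:split} is at most $C(nk^{-\gamma}+n^{-2\gamma}+\omega(n))$. Letting $k\to\infty$ and then $n\to\infty$, we see that this sum tends to zero. The integrand is bounded by $C(1+\|v\|_\Lambda^2)$, and dominated convergence completes the proof.
\end{proof}

Problem~\ref{prob} compares a pair only with its finite perturbations. A second solution could differ from $\bm^*$ at infinitely many sites, so \eqref{eq:main} does not yet exclude it. We do this by exchanging the two solutions on a finite interval.

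\begin{thm}\label{thm:unique}
Under the hypotheses of Theorem~\ref{thm:verif}, every solution $(\bm,\bu)$ of Problem~\ref{prob} satisfies $\bm=\bm^*$ on $[0,T]$ and $\bu=\bu^*$ for a.e.\ $t$, almost surely.
\end{thm}

\begin{proof}
\emph{Step 1:} Let $A\subset\Lambda$ be a finite interval. Put $c_i=\Ce^{-1}\sum_jQ_{ij}(m_j-m_j^*)$, where $j$ runs over $\Lambda\setminus A$ if $i\in A$, and over $A$ if $i\notin A$. Define
\[
\begin{array}{lll}
(m_i',u_i')=(m_i^*,u_i^*+c_i),&\quad(m_i'',u_i'')=(m_i,u_i-c_i)&\quad\text{for }i\in A,\\[1mm]
(m_i',u_i')=(m_i,u_i-c_i),&\quad(m_i'',u_i'')=(m_i^*,u_i^*+c_i)&\quad\text{for }i\notin A.
\end{array}
\]
The corrections $c_i$ are bounded, and each path keeps its original effective field. So both pairs are admissible.

Define $\xi_j\ge0$ by $\xi_j^2=\E[\int_0^T|m_j-m_j^*|^2\dd t+|m_j(T)-m_j^*(T)|^2]$; then $\xi_j\le C$. Below, $C'$ may also depend on $\sup_i\E\int_0^T|u_i|^2\dd t$. Consider
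\[
\J_I(\bm',\bu')+\J_I(\bm'',\bu'')-\J_I(\bm,\bu)-\J_I(\bm^*,\bu^*).
\]
The running costs $\ell_i$ cancel, and so does $h_X$ unless $X$ meets both $A$ and $\Lambda\setminus A$. The controls at site $i$ contribute $\lambda\E\int_0^T(c_i\cdot(u_i^*-u_i)+|c_i|^2)\dd t$, whose modulus is at most $C'(\E\int_0^T|c_i|^2\dd t)^{1/2}$. Hence, for every $I$, the expression is at most
\[
\mathcal R(A):=C'\sum_{\substack{X\subset\Lambda\text{ meets}\\ A\text{ and }\Lambda\setminus A}}\varphi(X)\sum_{j\in X}\xi_j .
\]
Now $\bm'$ is a finite perturbation of $\bm$, so $\liminf_I[\J_I(\bm',\bu')-\J_I(\bm,\bu)]\ge0$. Together with \eqref{eq:main} for $(\bm'',\bu'')$, this gives
\begin{equation}\label{eq:cacc}
c\sum_{j\in A}\xi_j^2\le\lim_{I\uparrow\Lambda}\bigl[\J_I(\bm'',\bu'')-\J_I(\bm^*,\bu^*)\bigr]\le\mathcal R(A).
\end{equation}

\emph{Step 2:} By \eqref{eq:count}, for every $n\ge1$,
\[
\mathcal R(A)\le C'\omega(n)+C'\sup\{\xi_j:\dist(j,\Lambda\setminus A)\le n\},
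\]
where $\sup\emptyset=0$. In particular $\mathcal R(A)$ is bounded, and \eqref{eq:cacc} shows that $\xi\in\ell^2(\Lambda)$. But then $\mathcal R(A)\to0$ as $A\uparrow\Lambda$, and \eqref{eq:cacc} gives $\xi=0$. Thus $\bm=\bm^*$. The pair $(\bm^*,\bu^*)$ is now a competitor for $(\bm,\bu)$ in Problem~\ref{prob}. So the limit in \eqref{eq:main} is not positive, and $\bu=\bu^*$.
\end{proof}

\section{Non-uniqueness for slowly decaying exchange and in the plane}\label{sec:counter}

We consider two cases, with $\kappa(0)=0$ in both:
\[
\text{(a)}\quad\Lambda=\Z,\quad\kappa(y)=|y|^{-s},\quad1<s\le2;\qquad\qquad
\text{(b)}\quad\Lambda=\Z^2,\quad\kappa(y)=e^{-|y|}|y|^{-3}.
\]
In case (b), the limit in Problem~\ref{prob} is taken along centred squares. In both cases $\kappa$ is summable, and $(\kappa*\kappa)(y)\le C_\kappa\kappa(y)$ for $y\ne0$; to see this, note that one of $|y'|$ and $|y-y'|$ is at least $|y|/2$. Write $z_i=m_i\cdot\mathbf e_3$ and $J_{ij}=\varepsilon\kappa(i-j)$, and take
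\begin{equation}\label{eq:data}
Q_{ij}=-J_{ij}\,\mathbf e_3\otimes\mathbf e_3,\qquad \ell_i=\delta\,\bigl(t-\tfrac T2\bigr)_+\bigl(1-4z_i^2\bigr)_+^3,\qquad h_X=0,\qquad \bar m_i=\mathbf e_1 .
\end{equation}
So each spin starts on the equator, and is asked to stay near one of the poles during the second half of the time interval. The spins are coupled only through the exchange force.

\begin{thm}\label{thm:counter}
Let $\alpha,\nu,\lambda,\Ce>0$ and $0<\varepsilon\le\nu^2/(\alpha C_\kappa)$. In each of the cases {\rm(a)} and {\rm(b)} there are $T,\delta>0$ and a stochastic basis on which Problem~\ref{prob} with the data \eqref{eq:data} has two solutions $(\bm^\pm,\bu^\pm)$. Their controls are uniformly bounded, and $\E z_0^+(T)>0>\E z_0^-(T)$.
\end{thm}

The proof uses three classical facts.
\begin{itemize}
\item[(G)] In a finite Ising model with nonnegative pair couplings and fields, the mean of each spin is nonnegative, and is nondecreasing in all couplings and fields \cite{Gr}. By dominated convergence, this extends to countably many spins if the couplings and fields have a finite sum.
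\item[(FK)] In an Ising model on a finite set, with couplings $K_{ij}\ge0$ and plus boundary condition, the mean of a spin is at least the probability that its site is connected to the boundary when the bonds are open independently with probabilities $\tanh K_{ij}$; see \cite{ACCN}.
\item[(NS)] Keep the sites of $\Z$ with probability $p$ and open the bonds of length $n$ with probability $p_n$, all independently. If $p_n$, $n\ge2$, are fixed with $\lim n^2p_n>1$, then the origin lies in an infinite cluster with positive probability once $p$ and $p_1$ are close enough to $1$ \cite{NS}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
There are $B>0$ and $p<1$ such that, in site-bond percolation with parameters $p$ and $\tanh(B\kappa(i-j))$, the origin is kept and lies in an infinite cluster with probability $\vartheta>0$. In case (a) this follows from (NS) with $p_n=\tanh(2n^{-2})$ for $n\ge2$. In case (b) it is the Peierls bound for nearest-neighbour percolation. Put $T=8B/(\alpha\varepsilon)$.

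\emph{Step 1: finite ensembles with a boundary field.} Let $I$ be a finite interval or square containing $0$. Consider the ensemble $I$ with the running costs $\ell_i\mp\beta^{-1}\zeta_i^Iz_i$, where $\zeta_i^I=\alpha\sum_{j\notin I}J_{ij}$. By \eqref{eq:FK}, its optimal law is the law of the uncontrolled system, reweighted by the exponential of $-\beta$ times the integrated running cost. This weight depends on $z$ only.

With $(Jz)_i=\sum_{j\in I}J_{ij}z_j$, the uncontrolled drift is $(Jz)_i\,(m_i\times\mathbf e_3+\alpha\mathcal P(m_i)\mathbf e_3)$. Rotate $m_i$ about $\mathbf e_3$ by the angle $\int_0^t(Jz)_i\dd s$. This removes the first summand, leaves $z$ unchanged, and turns $\mathbf W$ into another Wiener process. The remaining drift is $\alpha\nabla\mathcal E$, where $\mathcal E=\sum_{\{j,k\}\subset I}J_{jk}z_jz_k$ satisfies $\Delta\mathcal E=-4\mathcal E$. By Girsanov's theorem and It\^o's formula, the optimal law of $z$ has a density with respect to the free one which is proportional to
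\begin{equation}\label{eq:density}
\exp\Bigl(\frac\alpha{\nu^2}\mathcal E(z(T))+\int_0^T\Bigl[2\alpha\mathcal E(z)-\sum_{i\in I}\Bigl(\frac{\alpha^2}{2\nu^2}(1-z_i^2)(Jz)_i^2+\beta\ell_i\mp\zeta_i^Iz_i\Bigr)\Bigr]\dd t\Bigr).
\end{equation}
Up to a function of $t$ and $(|z_i|)_i$, the square bracket equals $\sum_{\{j,k\},\,j\ne k}K_{jk}z_jz_k\pm\sum_i\zeta_i^Iz_i$. Here, by the choice of $\varepsilon$,
\begin{equation}\label{eq:ferro}
K_{jk}=2\alpha J_{jk}-\frac{\alpha^2}{\nu^2}\sum_{i\in I}(1-z_i^2)J_{ij}J_{ik}\ \in\ [\alpha J_{jk},\,2\alpha J_{jk}].
\end{equation}

\emph{Step 2: good sites.} Call $i$ good if $|z_i|\ge\frac12$ on $[T/2,T]$. For a free spin this event has positive probability, and $\exp(-\beta\int_0^T\ell_i\dd t)$ decreases to its indicator as $\delta\to\infty$. The other terms in the exponent of \eqref{eq:density} which involve $z_i$ are bounded in total, uniformly in $i$, $I$ and $\delta$. So we can fix $\delta$, independently of $I$, such that each site is good with conditional probability at least $p$, given all other paths $z_j$. The set of good sites then dominates an independent set of density $p$.

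\emph{Step 3: a lower bound for the magnetization.} Take the upper sign. A free $z_i$ is a one-dimensional diffusion which starts at $0$ and is symmetric under $z\mapsto-z$. It is therefore an odd function of a Brownian motion, run with a clock that depends only on its modulus. Hence, given $|z_i|$, the signs of its excursions from $0$ are independent and uniform; see \cite[Chapter XII]{RY}.

Condition the optimal law on all paths $|z_i|$. By \eqref{eq:density} and \eqref{eq:ferro}, the signs form an Ising model with nonnegative summable couplings and fields. At a good site, one excursion covers $[T/2,T]$. Two such excursions, at sites $j$ and $k$, have a coupling of at least $\alpha J_{jk}T/8=B\kappa(j-k)$. The one at $j$ feels a field of at least $\zeta_j^IT/4\ge B\sum_{k\notin I}\kappa(j-k)$.

By (G), the conditional mean of $z_0(T)$ is nonnegative. If $0$ is good, it is at least half the mean spin at $0$ in the Ising model on the good sites, with couplings $B\kappa$ and plus boundary condition outside $I$. By (FK) and Step 2, we get $\E z_0(T)\ge\vartheta/2$ for every $I$. By symmetry, $\E z_0(T)\le-\vartheta/2$ for the lower sign.

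\emph{Step 4: passage to the limit.} Let $I_n\uparrow\Lambda$, and let $(\bm^{n,\pm},\bu^{n,\pm})$ be the optimal pairs of Step 1, driven by the same $\mathbf W$. Extend them by $(\mathbf e_1,0)$ outside $I_n$. By Remark~\ref{rem:grad}, the controls are bounded uniformly in $n$. In view of \eqref{eq:mild}, the laws of
\[
\Xi^n=\Bigl(\mathbf W,\ (O_i)_i,\ \bm^{n,+},\ \bm^{n,-},\ \int_0^\cdot\bu^{n,+}\dd s,\ \int_0^\cdot\bu^{n,-}\dd s\Bigr)
\]
are tight in a countable product of copies of $C([0,T])$. Let $\Xi$ be the limit in law of a subsequence, and equip its probability space with the usual augmentation of the filtration of $\Xi$. The increments of $\mathbf W$ remain independent of the past in the limit, so $\mathbf W$ is a Wiener process for this filtration.

The last two components of $\Xi$ are Lipschitz in time; let $\bu^\pm$ be progressively measurable versions of their derivatives. In a Skorokhod representation, $m_i^{n,\pm}\to m_i^\pm$ uniformly and $u_i^{n,\pm}\to u_i^\pm$ weakly in $L^2(0,T)$. The drift is affine in the control and $\kappa$ is summable, so \eqref{eq:mild} passes to the limit. So does the relation $u_i\cdot m_i=0$, which holds by Theorem~\ref{thm:finite}. Thus $(\bm^\pm,\bu^\pm)$ are admissible, and $\pm\E z_0^\pm(T)\ge\vartheta/2$.

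\emph{Step 5: optimality.} Let $(\bm,\bu)$ be either of the two pairs, and let $A$ be finite. Let $G=(G_i)_{i\in A}$ be progressively measurable and square integrable. For $i\in A$, let $m_i^G$ solve \eqref{eq:sde} with $G_i$ in place of $H_{{\tt eff},i}$. For $i\notin A$, put $m_i^G=m_i$. The state $\bm^G$ is admissible with the controls
\begin{align*}
u_i^G&=\Ce^{-1}\Bigl(G_i+\sum_jQ_{ij}m_j^G\Bigr)&&(i\in A),\\
u_i^G&=u_i+c_i,\qquad c_i=\Ce^{-1}\mathcal P(m_i)\sum_{j\in A}Q_{ij}(m_j^G-m_j)&&(i\notin A).
\end{align*}
Since $|c_i|\le C\sum_{j\in A}J_{ij}$ is summable in $i$, the difference $\J_I(\bm^G,\bu^G)-\J_I(\bm,\bu)$ converges to
\[
\mathcal D(G)=\E\int_0^T\Bigl[\sum_{i\in A}\Bigl(\ell_i(t,m_i^G)-\ell_i(t,m_i)+\frac\lambda2|u_i^G|^2-\frac\lambda2|u_i|^2\Bigr)+\lambda\sum_{i\notin A}\Bigl(u_i\cdot c_i+\frac{|c_i|^2}2\Bigr)\Bigr]\dd t .
\]
Let $(\bm',\bu')$ be any admissible pair with $\bm'=\bm$ outside $A$, and take for $G$ its effective field on $A$. Then $\bm^G=\bm'$, and $\bu^G=\bu'$ on $A$. Outside $A$ the drifts of $m_i'$ and $m_i$ agree, so $u_i^G=\mathcal P(m_i)u_i'$ by \eqref{eq:Sigma}. Hence $\J_I(\bm',\bu')\ge\J_I(\bm^G,\bu^G)$, and it remains to show $\mathcal D(G)\ge0$.

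For $i\in A$, the path $y=O_i^\top m_i^G$ solves $\dot y=\Sigma(y)O_i^\top G_i$. So $m_i^G$ is a continuous function of $(O_i,G_i)\in C([0,T])\times L^1(0,T)$, and $\mathcal D$ is continuous in the $L^2$ norm of $G$. By density we may assume $G=\Theta(\Xi)$, where $\Theta$ is a step process whose value on each time step is a bounded continuous function of the earlier path of $\Xi$.

Apply the same construction in the ensemble $I_n$, with the field $\Theta(\Xi^n)$. By optimality, the resulting difference of costs $\mathcal D_n$ is nonnegative. The boundary field contributes at most $C\sum_{i\in A}\zeta_i^{I_n}$, which tends to zero. In the Skorokhod representation, all other terms of $\mathcal D_n$ converge to those of $\mathcal D(G)$, except for $-\frac\lambda2\E\int_0^T\|\bu^{n,\pm}\|_A^2\dd t$, which is upper semicontinuous under weak convergence. Therefore $\mathcal D(G)\ge\limsup_n\mathcal D_n\ge0$.
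\end{proof}

\begin{rem}
Theorem~\ref{thm:unique} holds on every stochastic basis, so Theorem~\ref{thm:counter} shows that it extends neither to $1<s\le2$ nor to the plane. We do not claim that the two solutions are adapted to $\mathbf W$ alone. We also leave open the case of majorants which are $o(|i-j|^{-2})$ but have an infinite first moment.
\end{rem}

\end{document}
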